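\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\uad}{\mathcal{U}_{\textup{ad}}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{H\"older Stability at Analytic Bang-Bang Inclusions\\ in the Planar Calder\'on Problem}
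\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a conductivity in the disc from boundary measurements, under the sole constraint $\alpha I\le u\le\beta I$. The true conductivity is assumed to be bang-bang: it equals one bound on an inclusion with real-analytic boundary and connected complement, and the other bound outside. We prove that its $L^1$-distance to any admissible conductivity, which may be anisotropic and merely measurable, is bounded by a power of the difference of the Dirichlet-to-Neumann maps on an arbitrary arc. If the conductivity is known outside a small neighborhood of the inclusion, three experiments suffice. For a generic $C^\infty$ star-shaped inclusion, no such estimate holds. The proof rests on an elliptic counterpart of the Goh transform. As an application, we obtain an algebraic rate of convergence for global minimizers of an unregularized finite element least-squares method with data on the whole boundary.
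\end{abstract}

\section{Introduction}

This article is about the following bilinear control problem: Minimize the misfit
\begin{equation}\label{eq:cost}
\delta(u)=\norm{\Lambda_u-\Lambda_{\bar u}}_\Gamma ,
\end{equation}
where $\Lambda_u$ is the Dirichlet-to-Neumann map of the equation
\begin{equation}\label{eq:state}
-\dv(u\nabla y)=0\quad\text{in }\Omega,
\end{equation}
over all measurable symmetric matrix fields satisfying
\begin{equation}\label{eq:box}
\alpha I\le u\le\beta I .
\end{equation}
Here $\Omega\subset\R^2$ is the unit disc, $0<\alpha<\beta$, and the norm in \eqref{eq:cost} involves only an open arc $\Gamma\subset\partial\Omega$. This is Calder\'on's problem for the unknown conductivity $\bar u$, with no Tikhonov term and no a priori regularity of $u$.

Casas, Wachsmuth and Wachsmuth \cite{CWW} asked when an unregularized bilinear objective grows like a power of the $L^1$-distance to a minimizer. For weak$^*$ continuous objectives, they showed that this forces the minimizer to be bang-bang. They proved growth, and finite element error estimates, under a second-order condition and a measure condition on the switching function. The latter cannot hold if the target is attained, since the adjoint state then vanishes. Thus the basic situation of parameter identification is not covered.

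We show that the bang-bang property gives growth in this situation as well, although the problem is exponentially ill-posed. Let $\bar u$ equal one of the bounds in \eqref{eq:box} on an inclusion $D\Subset\Omega$ with real-analytic boundary and connected complement, and the other bound outside. Then there are $C,\theta>0$ such that
\begin{equation}\label{eq:main}
\norm{u-\bar u}_{L^1(\Omega)}\le C\,\delta(u)^\theta\qquad\text{for all $u$ satisfying \eqref{eq:box},}
\end{equation}
see Theorem~\ref{thm:main}. For controls that agree with $\bar u$ outside a small neighborhood of $D$, three Dirichlet inputs on $\partial\Omega$ are enough (Theorem~\ref{thm:three}). Analyticity cannot be weakened to $C^\infty$ regularity (Theorem~\ref{thm:neg}). A discretization error estimate is given in Theorem~\ref{thm:fem}. The constants depend on $\bar u$ and $\Gamma$, and we do not determine the best exponent. Inclusions with holes and higher dimensions are not treated.

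The main obstacle is that the control acts in the principal part. A rough perturbation in a layer of width $\varepsilon$ around $\partial D$ produces a linearization error of order $\varepsilon$, whereas the bang-bang structure yields a gain of order $\varepsilon^2$ only. For ordinary differential equations, the Goh transform \cite{Goh} replaces the control by its primitive and makes the second variation continuous in $H^{-1}$. Whether this idea can be used for elliptic equations is posed as an open problem in \cite{CWW}. We give a version of it for \eqref{eq:state}. In harmonic coordinates, the control is the cofactor matrix of the Hessian of a convex function, and \eqref{eq:box} bounds the Monge--Amp\`ere determinant of this function. For compactly supported perturbations of the convex function, the linearization error is quadratic in the $H^{-1}$-norm of the change of the determinant (Theorem~\ref{thm:goh}).

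We now describe earlier work. Uniqueness for measurable scalar conductivities in the plane is due to Astala and P\"aiv\"arinta \cite{AP}. Logarithmic stability is known if both conductivities are bounded in a fractional Sobolev space \cite{CFR}, or if both come from regular inclusions \cite{AD}. The logarithm cannot be avoided in such classes \cite{DR,Man}, and a modulus that is uniform in both conductivities requires a priori regularity \cite{FP}. There is no conflict with \eqref{eq:main}, where $\bar u$ is fixed. Lipschitz or H\"older estimates are available if both conductivities lie in a finite-dimensional family, see \cite{AV,BF} and the recent general result \cite{Car}. We are not aware of a published H\"older estimate for this problem in which the second conductivity is restricted by pointwise bounds alone.

Several of our tools are known. Monotonicity inequalities \cite{Ike,KSS} and localized potentials \cite{Geb} give uniqueness under definiteness conditions \cite{HU}, and convergence of a constrained linearized least-squares method \cite{HM}. We use them, in quantitative form, away from $D$. The description of planar conductivities by convex functions is taken from Desbrun, Donaldson and Owhadi \cite{DDO}, and the improved regularity of solutions in harmonic coordinates was exploited in \cite{OZ}. Testing a perturbation against a function of the same sign pattern is classical for moment problems \cite{GHMP}, and absorbing a second-order term into the resulting growth is the strategy of \cite{CWW}. The new ingredients are the expansion in Theorem~\ref{thm:goh} and the switching function of Lemma~\ref{lem:psi}, which replaces the vanishing one.

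\section{Framework}\label{S2}

We identify $\R^2$ with $\C$. Integrals and norms are taken over $\Omega$ unless indicated otherwise, and $|\cdot|$ is the Frobenius norm for matrices. The set of admissible controls is
\[
\uad=\{u\in L^\infty(\Omega;\R^{2\times2}_{\rm sym}):\ \alpha I\le u\le\beta I\ \text{a.e.}\}.
\]
Our assumptions on the true conductivity are as follows.
\begin{enumerate}[label=\textup{\bfseries(H\arabic*)}]
\item\label{H1} The set $D$ is a finite union of Jordan domains with regular real-analytic boundaries, whose closures are pairwise disjoint and contained in $\Omega$.
\item\label{H2} We have $\bar u=\bar\gamma I$, where $\bar\gamma=\gamma_1$ in $D$, $\bar\gamma=\gamma_0$ in $\Omega\setminus D$, and $\{\gamma_0,\gamma_1\}=\{\alpha,\beta\}$.
\end{enumerate}
The letters $C,c,\theta$ denote positive constants which may change from line to line and never depend on $u\in\uad$.

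Let $u$ be a bounded, uniformly positive definite symmetric matrix field. For $f\in H^1(\Omega)$, we denote by $y_u(f)\in f+H^1_0(\Omega)$ the solution of \eqref{eq:state}, and we set
\[
E_u(f,g)=\langle\Lambda_uf,g\rangle=\int u\nabla y_u(f)\cdot\nabla y_u(g),\qquad E_u(f)=E_u(f,f).
\]
Fix a nonempty open arc $\Gamma\subset\partial\Omega$. Let $\FF$ be the space of those $f\in W^{1,3}(\Omega)$ whose trace is supported in $\Gamma$. The precise form of \eqref{eq:cost} is
\[
\delta(u)=\sup\{|E_u(f)-E_{\bar u}(f)|:\ f\in\FF,\ \norm{f}_{W^{1,3}}\le1\}.
\]
This is at most a constant times the usual $H^{1/2}\to H^{-1/2}$ norm of the difference of the local Dirichlet-to-Neumann maps. Hence \eqref{eq:main} implies the same estimate for that norm.

We record two consequences of the identity
\begin{equation}\label{eq:aless}
E_u(f,g)-E_{u'}(f,g)=\int(u-u')\nabla y_u(f)\cdot\nabla y_{u'}(g).
\end{equation}
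By Meyers' theorem \cite{Mey}, there is $p\in(2,3]$ with $\norm{\nabla y_u(f)}_{L^p}\le C\norm f_{W^{1,3}}$ for all $u\in\uad$. With $s=1/2-1/p$, the energy estimate and H\"older's inequality give, for $u,u'\in\uad$,
\begin{equation}\label{eq:meyers}
\begin{aligned}
\norm{\nabla y_u(f)-\nabla y_{u'}(f)}_{L^2}&\le C\norm{u-u'}_{L^1}^s\norm f_{W^{1,3}},\\
|E_u(f,g)-E_{u'}(f,g)|&\le C\norm{u-u'}_{L^1}^s\norm f_{W^{1,3}}\norm g_{W^{1,3}}.
\end{aligned}
\end{equation}
Next, let $g_{2j-1}=\re z^j/\sqrt{\pi j}$ and $g_{2j}=\im z^j/\sqrt{\pi j}$ for $j\ge1$. These functions are orthonormal for the Dirichlet integral, and $\norm{g_i}_{H^2}+\norm{g_i}_{W^{1,3}}\le Ci$. We put
\[
M_N(u)=\big(E_u(g_i,g_j)\big)_{i,j\le N}\in\R^{N\times N}.
\]
If $u\in\uad$ equals $\gamma_0I$ outside $B_R=\{|x|<R\}$, $R<1$, then $\norm{\nabla(y_u(g_i)-g_i)}_{L^2}\le C\norm{\nabla g_i}_{L^2(B_R)}\le CR^{i/2}$. Thus \eqref{eq:aless} yields
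\begin{equation}\label{eq:decay}
|E_u(g_i,g_j)-E_{\gamma_0I}(g_i,g_j)|\le CR^{(i+j)/2}.
\end{equation}

Finally, let $Y$ be a bi-Lipschitz map of $\overline\Omega$ onto itself that fixes every boundary point. By a change of variables, the push-forward
\[
Y_*u=\frac{DY\,u\,DY^\top}{\det DY}\circ Y^{-1}
\]
satisfies
\begin{equation}\label{eq:inv}
E_{Y_*u}=E_u,\qquad \det(Y_*u)=(\det u)\circ Y^{-1}.
\end{equation}

\subsection{Negative results}

Neither the bang-bang property nor analyticity can be dropped. Suppose first that $\bar u=\gamma I$ on a disc, with a constant $\gamma\in(\alpha,\beta)$. Take a diffeomorphism $Y\ne\mathrm{id}$ that is $C^1$-close to the identity and equals it outside a compact subset of this disc. Then $Y_*\bar u$ is admissible and has the same data as $\bar u$. It differs from $\bar u$ because $Y$ is not conformal. This is the counterpart of \cite[Theorem~2.1]{CWW}.

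The next result concerns the interface. It is a variant, at a fixed conductivity, of the instability results in \cite{DR,Man}. Let $\XX$ be the set of smooth $2\pi$-periodic functions with values in $(1/4,1/2)$, with the $C^\infty$ topology. For $\varrho\in\XX$, let $u_\varrho$ equal $\gamma_1I$ on $\{|x|<\varrho(\arg x)\}$ and $\gamma_0I$ elsewhere.

\begin{theorem}\label{thm:neg}
The set of those $\varrho\in\XX$ for which there are $C,\theta>0$ with
\begin{equation}\label{eq:neg}
\norm{u_{\varrho'}-u_\varrho}_{L^1}\le C\norm{\Lambda_{u_{\varrho'}}-\Lambda_{u_\varrho}}^\theta_{H^{1/2}\to H^{-1/2}}\qquad\forall\varrho'\in\XX
\end{equation}
is meager in the Baire space $\XX$.
\end{theorem}

\begin{proof}
The set in question is the union of the sets $\XX_j$, $j\in\mathbb N$, on which \eqref{eq:neg} holds with $C=j$ and $\theta=1/j$. These are closed, since $\varrho\mapsto\Lambda_{u_\varrho}$ is norm continuous by \eqref{eq:meyers} and \eqref{eq:decay}. Suppose that $\XX_j$ contains all smooth functions in a $C^m$-ball around some $\varrho$.

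Let $N\in\mathbb N$ and $n=N^2+1$. Choose translates $b_1,\dots,b_n$ of a rescaled bump function, with disjoint supports, width $1/n$ and height $cn^{-m}$. If $c$ is small, independently of $N$, then $\varrho_a=\varrho+\sum a_ib_i$ lies in the ball for every unit vector $a\in\R^n$. By the Borsuk--Ulam theorem, there is a unit vector $a$ with $M_N(u_{\varrho_a})=M_N(u_{\varrho_{-a}})$. By \eqref{eq:decay}, the two Dirichlet-to-Neumann maps differ by at most $C2^{-N/2}$. On the other hand, $\norm{u_{\varrho_a}-u_{\varrho_{-a}}}_{L^1}\ge cn^{-m-1}$. For large $N$, this contradicts $\varrho_a\in\XX_j$.
\end{proof}

\subsection{A transform of Goh type}\label{S22}

For $u\in\uad$, the harmonic coordinates
\[
Y_u=\big(y_u(x_1),y_u(x_2)\big)
\]
define a homeomorphism of $\overline\Omega$ onto itself \cite{AN}. If $u$ is smooth on $\overline\Omega$, then $Y_u$ is a smooth diffeomorphism of $\overline\Omega$, see \cite{BMN}; at the boundary, this uses Hopf's lemma. Whenever $Y_u$ is bi-Lipschitz, we set $\sigma_u=(Y_u)_*u$. The coordinate functions solve the equation with coefficient $\sigma_u$, so this symmetric field is divergence free. Two applications of Poincar\'e's lemma give $\phi_u\in W^{2,\infty}(\Omega)$, unique up to an affine function, with
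\begin{equation}\label{eq:airy}
\sigma_u=\cof D^2\phi_u,\qquad \alpha^2\le\det\sigma_u\le\beta^2 .
\end{equation}
Here $\cof S=(\tr S)I-S$ for symmetric $S$. Our estimates must not involve the ellipticity constants of $\sigma_u$, over which we have no control.

For $a,b\in W^{2,\infty}(\Omega)$, we use the symmetric bracket
\[
[a,b]=\cof D^2a:D^2b=\dv(\cof D^2a\,\nabla b),\qquad [a,a]=2\det D^2a .
\]
If $e\in H^1_0(\Omega)$, or if $e\in H^1(\Omega)$ and $a$ or $b$ has compact support, then
\begin{equation}\label{eq:parts}
\int e\,[a,b]=-\int\cof D^2a\,\nabla b\cdot\nabla e .
\end{equation}
Consequently, $\int e\,[a,b]$ is symmetric in $a,b,e\in W^{2,\infty}(\Omega)$ if one of the three functions has compact support.

\begin{theorem}\label{thm:goh}
Let $\bar\phi,\xi,w,\psi\in W^{2,\infty}(\Omega)$, where $\xi$ has compact support. Assume that
\[
\bar\sigma=\cof D^2\bar\phi\quad\text{and}\quad\sigma=\cof D^2(\bar\phi+\xi)
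\]
are positive definite with determinants at least $\alpha^2/2$, and that
\[
[\bar\phi,w]=0\ \text{ in }\Omega,\qquad[\bar\phi,\psi]=[w,w]\ \text{ on }\supp\xi .
\]
Then $v=\det\sigma-\det\bar\sigma$ satisfies $\int v=0$ and
\begin{align}
\int(1+\tr\sigma)|\nabla\xi|^2&\le C\Big|\int v\,\xi\Big|,\label{eq:goh1}\\
\Big|E_\sigma(w)-E_{\bar\sigma}(w)+\int\psi\,v\Big|&\le C\Big|\int v\,\xi\Big|\le C\norm v_{H^{-1}}^2 .\label{eq:goh2}
\end{align}
The constants depend only on $\alpha$ and on the $W^{2,\infty}$-norms of $\bar\phi$, $w$ and $\psi$, and not on $\xi$.
\end{theorem}

\begin{proof}
We have $v=[\bar\phi,\xi]+\frac12[\xi,\xi]=\frac12\dv((\sigma+\bar\sigma)\nabla\xi)$. Hence $\int v=0$ and
\[
\mathcal E:=\int(\sigma+\bar\sigma)\nabla\xi\cdot\nabla\xi=-2\int v\,\xi .
\]
The field $\bar\sigma$ is uniformly elliptic, so $\int|\nabla\xi|^2\le C\mathcal E$. Integration by parts gives $\int\Delta\xi\,|\nabla\xi|^2=-2\int D^2\xi\,\nabla\xi\cdot\nabla\xi$. Since $\cof D^2\xi=\Delta\xi\,I-D^2\xi$, it follows that
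\[
\int\Delta\xi\,|\nabla\xi|^2=\frac23\int\cof D^2\xi\,\nabla\xi\cdot\nabla\xi=\frac23\int(\sigma-\bar\sigma)\nabla\xi\cdot\nabla\xi\le\frac23\,\mathcal E .
\]
Together with $\tr\sigma=\tr\bar\sigma+\Delta\xi$, this proves \eqref{eq:goh1}. The last inequality in \eqref{eq:goh2} follows from \eqref{eq:goh1} and $|\int v\xi|\le\norm v_{H^{-1}}\norm{\nabla\xi}_{L^2}$.

We have $y_{\bar\sigma}(w)=w$. Write $y_\sigma(w)=w+e$ with $e\in H^1_0(\Omega)$. Then
\begin{equation}\label{eq:exp}
E_\sigma(w)-E_{\bar\sigma}(w)=\int\cof D^2\xi\,\nabla w\cdot\nabla w-\int\sigma\nabla e\cdot\nabla e .
\end{equation}
In the last term, the symmetry of the bracket moves one derivative from $\xi$ to $w$:
\[
\int\sigma\nabla e\cdot\nabla e=-\int\sigma\nabla w\cdot\nabla e=\int e\,[\xi,w]=-\int\cof D^2w\,\nabla\xi\cdot\nabla e .
\]
We apply the Cauchy--Schwarz inequality with weight $\sigma$ and use $\sigma^{-1}\le(\tr\sigma/\det\sigma)I$. By \eqref{eq:goh1}, we obtain
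\[
\int\sigma\nabla e\cdot\nabla e\le C\int\tr\sigma\,|\nabla\xi|^2\le C\mathcal E .
\]
By \eqref{eq:parts}, the first term on the right of \eqref{eq:exp} equals
\begin{align*}
-\int\xi\,[w,w]=-\int\xi\,[\bar\phi,\psi]=-\int\psi\,[\bar\phi,\xi]&=-\int\psi\,v+\frac12\int\psi\,[\xi,\xi]\\
&=-\int\psi\,v-\frac12\int\cof D^2\psi\,\nabla\xi\cdot\nabla\xi .
\end{align*}
The last integral is bounded in modulus by $C\mathcal E$, and \eqref{eq:goh2} follows.
\end{proof}

\section{Growth at analytic inclusions}\label{S3}

From now on, \ref{H1} and \ref{H2} are in force. For a set $S$, we write $S_r=\{x:\dist(x,S)<r\}$. All radii are taken so small that the neighborhoods that occur are compactly contained in $\Omega$ and have smooth boundary and connected complement. We first treat controls in
\[
\UU_r=\{u\in\uad:\ u=\gamma_0I\text{ a.e.\ in }\Omega\setminus D_r\},
\]
and then reduce the general case to this one.

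\subsection{A tracking problem with three experiments}

Let $f_1=x_1$, $f_2=x_2$ and $f_3=x_1x_2$. For $u\in\UU_r$, we define
\[
J(u)=\frac12\sum_{i=1}^3\norm{\partial_\nu y_u(f_i)-\partial_\nu y_{\bar u}(f_i)}_{L^2(\Gamma)}^2 .
\]

\begin{theorem}\label{thm:three}
Assume \ref{H1} and \ref{H2}. Then there are $r,C,\theta>0$ such that
\[
\norm{u-\bar u}_{L^1}\le C\,J(u)^\theta\qquad\forall u\in\UU_r .
\]
\end{theorem}

The proof needs three lemmas. The first is the standard interior stability estimate for the Cauchy problem.

\begin{lemma}\label{lem:cauchy}
Let $K\subset\overline\Omega\setminus\overline{D_r}$ be compact. There are $C>0$ and $\theta\in(0,1)$ such that every $e\in H^1_0(\Omega)$ that is harmonic in $\Omega\setminus\overline{D_r}$ satisfies
\[
\max_K\big(|e|+|\nabla e|\big)\le C\,|e|_\Gamma^\theta\,\norm{\nabla e}_{L^2}^{1-\theta},
\]
where $|e|_\Gamma=\sup\{|\int_\Gamma f\,\partial_\nu e|:f\in\FF,\ \norm f_{W^{1,3}}\le1\}$.
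\end{lemma}

\begin{proof}
We may assume that $\norm{\nabla e}_{L^2}=1$ and that $|e|_\Gamma$ is small. Odd reflection in $\partial\Omega$ extends $e$ harmonically to a fixed connected open set containing $\overline\Omega\setminus\overline{D_r}$, with locally uniform bounds for all derivatives. Testing with bump functions of width $\varepsilon$ gives $|\partial_\nu e|\le C(\varepsilon+\varepsilon^{-2}|e|_\Gamma)$ on a fixed closed subarc of $\Gamma$. The tangential derivative vanishes there, so the holomorphic function $\partial_ze$ is bounded by $C|e|_\Gamma^{1/3}$ on this subarc. The two-constants theorem \cite{Ran} gives the estimate for $\nabla e$ on every compact set. Integrating along paths from $\partial\Omega$ gives it for $e$.
\end{proof}

\begin{lemma}\label{lem:ref}
The map $\bar Y=Y_{\bar u}$ is bi-Lipschitz. Its restrictions to $\overline D$ and to $\overline\Omega\setminus D$ are real-analytic up to the boundary and have positive Jacobian determinant.
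\end{lemma}

\begin{proof}
Near $x_0\in\partial D$, choose a conformal coordinate $z$ with $z(x_0)=0$ in which $\partial D$ is the real axis. Let $y$ be a solution for the coefficient $\bar u$, and let $y^\pm$, $\gamma^\pm$ be the restrictions of $y$, $\bar\gamma$ to $\pm\im z>0$. On the axis, the harmonic function $y^+(z)-y^-(\bar z)$ has zero Dirichlet data, and $\gamma^+y^+(z)+\gamma^-y^-(\bar z)$ has zero Neumann data. By reflection,
\begin{equation}\label{eq:refl}
y=\re a(z)+\bar\gamma^{-1}\im b(z),
\end{equation}
where $a$ and $b$ are convergent power series with real coefficients. The same representation holds near the other points of $\Omega$. Hence $y$ is analytic up to $\partial D$ from either side, and it has the unique continuation property. Analyticity of $\bar Y$ up to $\partial\Omega$ follows by reflecting $\bar Y-x$.

Let $y=\ell\cdot\bar Y$ with $\ell\in\R^2\setminus\{0\}$. Suppose that $\nabla y(x_0)=0$ at some $x_0\in\Omega$, possibly as a one-sided limit. Then the leading term of $y-y(x_0)$ in \eqref{eq:refl} is $a_m\re z^m+\bar\gamma^{-1}b_m\im z^m$ with $m\ge2$. So $y-y(x_0)$ has alternating signs on $2m\ge4$ short arcs issuing from $x_0$. The sets $\{y>y(x_0)\}$ and $\{y<y(x_0)\}$ are both connected, because they are preimages of convex sets under the homeomorphism $\bar Y$. This contradicts the Jordan curve theorem. On $\partial\Omega$, the tangential derivative of $y$ vanishes only at the maximum and the minimum, where $\partial_\nu y\ne0$ by Hopf's lemma.

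Thus $D\bar Y$ is invertible on both closed sets. Its determinant is positive since $\bar Y$ preserves orientation. Both $\bar Y$ and its inverse are continuous and piecewise smooth with bounded derivatives, hence Lipschitz.
\end{proof}

We write $\bar\sigma=\sigma_{\bar u}$, $\bar\phi=\phi_{\bar u}$, $\hat D=\bar Y(D)$, $\Sigma=\partial\hat D$ and $d=\dist(\cdot,\Sigma)$. By Lemma~\ref{lem:ref}, the set $\hat D$ satisfies \ref{H1}, and $\bar\sigma$ is analytic up to $\Sigma$ from either side. The third experiment enters through
\[
w=y_{\bar u}(f_3)\circ\bar Y^{-1}.
\]
The next lemma provides the switching function. Here analyticity is essential.

\begin{lemma}\label{lem:psi}
We have $w\in W^{2,\infty}(\Omega)$ and $[\bar\phi,w]=0$. Moreover, there are $r_0,c>0$ and $\psi\in W^{2,\infty}(\Omega)$ such that $[\bar\phi,\psi]=[w,w]$ in $\hat D_{r_0}$ and
\[
\psi\ge c\,d\ \text{ in }\hat D,\qquad\psi\le-c\,d\ \text{ in }\hat D_{r_0}\setminus\hat D .
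\]
\end{lemma}

\begin{proof}
The function $w$ solves $\dv(\bar\sigma\nabla w)=0$ and is analytic up to the boundary on either side of $\Sigma$. Its tangential derivative and its flux $\bar\sigma\nu\cdot\nabla w$ are continuous across $\Sigma$. The vector $\bar\sigma\nu$ is transversal to $\Sigma$, and it is continuous across $\Sigma$ because $\dv\bar\sigma=0$. Hence $\nabla w$ is continuous, which proves the first assertion.

Since $\bar\sigma:D^2w=0$, we have $[w,w]=2\det D^2w\le0$, with equality only where $D^2w=0$. If $w$ were affine on a component of $\hat D$, it would be affine on $\Omega$ by unique continuation. This is impossible, as $w=x_1x_2$ on $\partial\Omega$. Now let $\psi$ solve
\[
\bar\sigma:D^2\psi=[w,w]\ \text{ in }\hat D,\qquad\psi=0\ \text{ on }\Sigma .
\]
The strong maximum principle and Hopf's lemma give $\psi>0$ in $\hat D$ and $\partial_\nu\psi<0$ on $\Sigma$. The coefficients, the right-hand side and the boundary are analytic, so $\psi$ is analytic up to $\Sigma$ by \cite{MN}.

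On the outer side of $\Sigma$, the equation $\bar\sigma:D^2\psi=[w,w]$ again has analytic data. By the Cauchy--Kovalevskaya theorem, it has a solution in an outer collar with the same value and gradient on $\Sigma$. The extended function is $C^1$ and piecewise smooth, and $\psi\le-cd$ in a thinner collar. Multiplication by a cutoff function finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
It suffices to prove the estimate for smooth $u\in\UU_r$. By mollification and \eqref{eq:meyers}, it then holds on all of $\UU_{r/2}$. Let $u\in\UU_r$ be smooth, and put $Y=Y_u$, $e_i=y_u(f_i)-y_{\bar u}(f_i)$ and
\[
\rho=\sum_{i=1}^3\ \max_{\overline\Omega\setminus D_{2r}}\big(|e_i|+|\nabla e_i|\big).
\]
For fixed $r$, Lemma~\ref{lem:cauchy} bounds $\rho$ by a constant times a power of $J(u)$. We will show that $\norm{u-\bar u}_{L^1}\le C_r\rho^{1/12}$ if $r$ is small. Since $\uad$ is bounded, we may assume that $\rho$ is below a threshold depending on $r$. In Steps 1 and 2, only the constants $C_r$ depend on $r$.

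\emph{Step 1: Localization.}
Let $L\ge1$ be a Lipschitz constant of $\bar Y$, and let $K=\overline\Omega\setminus\hat D_{3Lr}$. For $\rho<r$, the connected set $K$ does not meet $Y(\partial D_{2r})$. As it contains $\partial\Omega$, it does not meet $Y(D_{2r})$ either. Thus every point of $K$ has the form $Y(x)$ with $x\notin D_{2r}$. At such a point, $u(x)=\bar u(x)$, and $Y-\bar Y$ and its derivative are $O(\rho)$. Since $\bar\sigma$ is Lipschitz outside $\hat D$, we get $|\sigma_u-\bar\sigma|\le C\rho$ on $K$. After adding an affine function to $\phi_u$, we therefore have $\norm{\phi_u-\bar\phi}_{C^2(K)}\le C_r\rho$.

Choose $\chi\in C_c^\infty(\hat D_{4Lr})$ with $\chi=1$ on $\hat D_{3Lr}$, and set
\[
\xi=\chi(\phi_u-\bar\phi),\qquad\sigma=\cof D^2(\bar\phi+\xi),\qquad v=\det\sigma-\det\bar\sigma,\qquad v_u=\det\sigma_u-\det\bar\sigma .
\]
Then $\sigma=\sigma_u$ outside $K$, and both fields are within $C_r\rho$ of $\bar\sigma$ on $K$. Hence
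\begin{equation}\label{eq:cut}
|\sigma-\sigma_u|+|v-v_u|\le C_r\rho,\qquad(1-C_r\rho)\sigma_u\le\sigma\le(1+C_r\rho)\sigma_u\qquad\text{in }\Omega .
\end{equation}
For small $\rho$ and $4Lr\le r_0$, we have $|v|\le C$, and Theorem~\ref{thm:goh} applies with the functions of Lemma~\ref{lem:psi}. By \eqref{eq:inv},
\[
|E_{\sigma_u}(w)-E_{\bar\sigma}(w)|=|E_u(f_3)-E_{\bar u}(f_3)|=\gamma_0\Big|\int_{\partial\Omega}f_3\,\partial_\nu e_3\Big|\le C\rho .
\]
With \eqref{eq:cut} and the Dirichlet principle, this gives $|E_\sigma(w)-E_{\bar\sigma}(w)|\le C_r\rho$.

\emph{Step 2: Absorption of the remainder.}
By \eqref{eq:airy} and \ref{H2}, the function $v_u$ has one sign in $\hat D$ and the opposite sign outside. So $\psi v_u$ has a fixed sign in $\hat D_{r_0}$. Since $v$ is supported in $\hat D_{4Lr}$, Lemma~\ref{lem:psi}, \eqref{eq:cut} and \eqref{eq:goh2} yield
\begin{equation}\label{eq:m}
m:=\int d\,|v|\le C\Big|\int\psi\,v\Big|+C_r\rho\le C\Big|\int v\,\xi\Big|+C_r\rho .
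\end{equation}
Moreover, $\int v=0$, and $v=v_u$ has one sign in $\hat D$. Therefore
\begin{equation}\label{eq:mass}
\norm v_{L^1}\le2\int_{\hat D_{4Lr}\setminus\hat D}|v|\le Cr .
\end{equation}

Let $\ell=r^{1/4}$. For small $r$, we have $\ell>4Lr$, and the set $\{d<\ell\}$ has normal coordinates $(\tau,t)\in\Sigma\times(-\ell,\ell)$, with $t>0$ outside $\hat D$. Since $\xi(\tau,\ell)=0$ and $v$ is bounded, we have for almost every $\tau$
\[
\sup_{|t|<\ell}|\xi|^2\le2\ell\int_{-\ell}^\ell|\partial_t\xi|^2\,dt,\qquad
\Big(\int_{-\ell}^\ell|v|\,dt\Big)^2\le4\norm v_{L^\infty}\int_{-\ell}^\ell|t|\,|v|\,dt .
\]
The second inequality holds because, for a given mass, the last integral is smallest when the mass is packed around $t=0$. Integration in $\tau$ gives
\[
\int_{\{d<\ell\}}|v\,\xi|\le C\ell^{1/2}m^{1/2}\norm{\nabla\xi}_{L^2}.
\]
On $\{d\ge\ell\}$, the $L^1$-norm of $v$ is at most $m/\ell$, and it is at most $Cr$ by \eqref{eq:mass}. Hence
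\[
\int_{\{d\ge\ell\}}|v\,\xi|\le C\norm v_{L^1(\{d\ge\ell\})}^{3/4}\norm\xi_{L^4}\le C(m/\ell)^{1/2}r^{1/4}\norm{\nabla\xi}_{L^2}.
\]
Altogether, $|\int v\xi|\le Cr^{1/8}m^{1/2}\norm{\nabla\xi}_{L^2}$. By \eqref{eq:goh1}, it follows that $|\int v\xi|\le Cr^{1/4}m$. We now fix $r$ so small that this term can be absorbed in \eqref{eq:m}, and we drop the index from $C_r$. Then $m\le C\rho$. As $\norm v_{L^1}\le C\varepsilon+m/\varepsilon$ for all $\varepsilon>0$, we conclude that
\begin{equation}\label{eq:vsmall}
\norm v_{L^1}+\norm{v_u}_{L^1}\le C\rho^{1/2}.
\end{equation}

\emph{Step 3: From the determinant to the matrix.}
Let $\lambda_1,\lambda_2>0$ be the eigenvalues of $\bar\sigma^{-1/2}\sigma\bar\sigma^{-1/2}$. Then
\[
(\lambda_1+\lambda_2-2)\det\bar\sigma=[\bar\phi,\xi],\qquad(\lambda_1\lambda_2-1)\det\bar\sigma=v .
\]
The first function has integral zero, and $\lambda_1\lambda_2$ is bounded away from zero. Thus
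\[
\int\det\bar\sigma\sum_{i=1}^2(\lambda_i-1-\log\lambda_i)=-\int\det\bar\sigma\,\log(\lambda_1\lambda_2)\le C\norm v_{L^1}.
\]
We have $\lambda-1-\log\lambda\ge c\min\{|\lambda-1|,|\lambda-1|^2\}$ for $\lambda>0$. With \eqref{eq:vsmall} and \eqref{eq:cut}, this gives
\begin{equation}\label{eq:ssmall}
\norm{\sigma_u-\bar\sigma}_{L^1}\le C\rho^{1/4}.
\end{equation}

\emph{Step 4: Return to the original coordinates.}
The bi-Lipschitz map $F=\bar Y^{-1}\circ Y$ fixes every boundary point. Let $g=\bar\gamma\circ F$, so that $\det u-g^2=v_u\circ Y$. The eigenvalues of $u$ lie in $[\alpha,\beta]$, and $g$ is an endpoint of this interval. Therefore
\begin{equation}\label{eq:iso}
|u-gI|\le C\,|v_u\circ Y| .
\end{equation}
Furthermore, $|DF|^2\le C|DY|^2\le C(\tr\sigma_u\circ Y)\det DY$. Since $v_u$ and $\bar\sigma$ are bounded, \eqref{eq:vsmall} and \eqref{eq:ssmall} imply
\begin{equation}\label{eq:bad}
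\int|v_u\circ Y|\,|DF|^2\le C\int|v_u|\tr\sigma_u\le C\rho^{1/4}.
\end{equation}
With the bounded matrix field $Q=D(\bar Y^{-1})\circ Y$, the definition of the push-forward gives
\[
DF\,u\,DF^\top-g\,(\det DF)\,I=Q\,\big((\sigma_u-\bar\sigma)\circ Y\big)\,Q^\top\det DY .
\]
We take the trace, use \eqref{eq:iso}, divide by $g$ and integrate. By \eqref{eq:ssmall} and \eqref{eq:bad},
\[
\int|DF-I|^2=\int\big(|DF|^2-2\det DF\big)\le C\rho^{1/4}.
\]
The equality holds because $\int\tr DF=2|\Omega|$ and $\int\det DF=|\Omega|$. Since $1\le|DF|^2+|DF-I|^2$, the estimates \eqref{eq:iso} and \eqref{eq:bad} now give $\norm{u-gI}_{L^1}\le C\rho^{1/4}$.

Finally, $g(x)\ne\bar\gamma(x)$ requires $|F(x)-x|\ge\dist(x,\partial D)$. By the inequalities of Poincar\'e and Chebyshev, the set of these points has measure at most $C(\varepsilon+\varepsilon^{-2}\rho^{1/4})$ for every $\varepsilon>0$. Hence $\norm{u-\bar u}_{L^1}\le C\rho^{1/12}$.
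\end{proof}

\begin{remark}
The experiment $f_3$ cannot be omitted. Let $D=B_R$, and let $u_a$ equal $aI$ on a thin annulus around $\partial B_R$ and $\bar u$ elsewhere. Then $\Lambda_{u_a}f_i=\lambda(a)f_i$ and $\Lambda_{\bar u}f_i=\bar\lambda f_i$ for $i=1,2$, where $\lambda$ is continuous and $\lambda(\alpha)\le\bar\lambda\le\lambda(\beta)$. So some $u_a$ reproduces the first two experiments.
\end{remark}

\subsection{Arbitrary controls and local data}

We come to the main result.

\begin{theorem}\label{thm:main}
Assume \ref{H1} and \ref{H2}, and let $\Gamma\subset\partial\Omega$ be a nonempty open arc. Then there are $C,\theta>0$, depending only on $\bar u$ and $\Gamma$, such that
\[
\norm{u-\bar u}_{L^1}\le C\,\delta(u)^\theta\qquad\forall u\in\uad .
\]
\end{theorem}

It remains to control $u$ away from $D$. By \ref{H2}, the matrix $P_u=\pm(u-\gamma_0I)$ is positive semidefinite for all $u\in\uad$, where the sign is $+$ if $\gamma_0=\alpha$ and $-$ otherwise. For harmonic $f\in H^1(\Omega)$, the Dirichlet principle and its dual give the inequalities of \cite{Ike,KSS},
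\[
\int\gamma_0u^{-1}(u-\gamma_0I)\nabla f\cdot\nabla f\le E_u(f)-E_{\gamma_0I}(f)\le\int(u-\gamma_0I)\nabla f\cdot\nabla f .
\]
Thus $|E_u(f)-E_{\gamma_0I}(f)|$ is comparable to $\int P_u\nabla f\cdot\nabla f$. Applying this to $u$ and to $\bar u$, we find
\begin{equation}\label{eq:mono}
\int P_u\nabla f\cdot\nabla f\le C\,|E_u(f)-E_{\bar u}(f)|+C\int_D|\nabla f|^2 .
\end{equation}

We also use the Bernstein--Walsh theorem and Bernstein's lemma \cite{Ran}, in the following form. Let $K\subset\C$ be a finite union of disjoint closed Jordan domains, and let $q$ be holomorphic near $K$. Then there are polynomials $p_k$ of degree at most $k$ with
\begin{equation}\label{eq:bw}
|p_k'-q'|\le Ce^{-ck}\ \text{ on }K,\qquad|p_k|+|p_k'|\le Ce^{Ck}\ \text{ on }\{|z|\le1\}.
\end{equation}
If $K$ and $q$ are symmetric under complex conjugation, the coefficients can be taken real.

\begin{lemma}\label{lem:outer}
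For every $r>0$, there are $C,\theta>0$ such that
\[
\norm{u-\gamma_0I}_{L^1(\Omega\setminus D_r)}\le C\,\delta(u)^\theta\qquad\forall u\in\uad .
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to prove the estimate near a given point $x_0\in\overline\Omega\setminus\overline D$. Choose a closed arc $\Gamma'\subset\Gamma\setminus\{x_0\}$. Let $\zeta$ map $\Omega$ conformally onto the upper half of the unit disc, such that $\Gamma'$ corresponds to the semicircle. This map extends conformally across $\partial\Omega$, except for square root singularities at the ends of $\Gamma'$. In particular, $\zeta\in W^{1,3}(\Omega)$.

Let $B$ be a small closed disc centered at $\zeta(x_0)$. Let $K$ be the union of $B$, $\zeta(\overline D)$ and their mirror images in the real axis. For $j=1,2$, apply \eqref{eq:bw} with $q=z^j$ near $B$ and its mirror image, and $q=0$ near the rest of $K$. The harmonic function $f=\im(p_k\circ\zeta)$ vanishes on $\partial\Omega\setminus\Gamma'$. Hence $f\in\FF$, and $\norm f_{W^{1,3}}\le Ce^{Ck}$. With $V=\{x\in\Omega:\zeta(x)\in B\}$, inequality \eqref{eq:mono} gives
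\[
\int_VP_u\nabla\im\zeta^j\cdot\nabla\im\zeta^j\le C\big(e^{Ck}\delta(u)+e^{-ck}\big),\qquad j=1,2 .
\]
On $V$, the two gradients are bounded, and the modulus of their determinant is at least $c\im\zeta$. Optimizing in $k$, we obtain $\int_V|P_u|(\im\zeta)^2\le C\delta(u)^\theta$. The set $V\cap\{\im\zeta<\varepsilon\}$ has measure at most $C\varepsilon$. Hence $\int_V|P_u|\le C(\varepsilon+\varepsilon^{-2}\delta(u)^\theta)$ for all $\varepsilon>0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r$ from Theorem~\ref{thm:three}. Let $u'\in\UU_r$ be the control that equals $u$ in $D_r$. Lemma~\ref{lem:outer} and \eqref{eq:meyers} give
\[
\norm{u-u'}_{L^1}+\delta(u')\le C\,\delta(u)^\theta .
\]
We pass from inputs on $\Gamma$ to the inputs $f_i$ by reciprocity, as in \cite{AK}. Let $f\in\FF$ with $\norm f_{W^{1,3}}\le1$, and let $e=y_{u'}(f)-y_{\bar u}(f)$. Then
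\[
\gamma_0\int_{\partial\Omega}g\,\partial_\nu e=E_{u'}(f,g)-E_{\bar u}(f,g)\qquad\forall g\in H^1(\Omega).
\]
By polarization, $|e|_\Gamma\le C\delta(u')$. Lemma~\ref{lem:cauchy} shows that $|\nabla e|\le C\delta(u)^\theta$ on all of $\partial\Omega$. The forms $E_{u'}$ and $E_{\bar u}$ are symmetric, so $e_i=y_{u'}(f_i)-y_{\bar u}(f_i)$ satisfies $\int_\Gamma f\,\partial_\nu e_i=\int_{\partial\Omega}f_i\,\partial_\nu e$. Therefore $|e_i|_\Gamma\le C\delta(u)^\theta$. A second application of Lemma~\ref{lem:cauchy} gives $J(u')\le C\delta(u)^\theta$, and Theorem~\ref{thm:three} completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} holds in every bounded, simply connected planar domain with $C^\infty$ boundary. Indeed, a conformal map onto the disc is a smooth diffeomorphism of the closures, and it preserves \eqref{eq:box}, \ref{H1}, \ref{H2} and the energies.
\end{remark}

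\section{Numerical approximation}\label{S4}

In this section, the data are the entries of $M_N(\bar u)$, that is, the responses to $N$ trigonometric inputs on the whole boundary. We are given a matrix $M_d$ with $|M_d-M_N(\bar u)|\le\varepsilon$.

Let $0<H\le1/2$, and let $\UU^H$ be the set of controls in $\uad$ that are constant on the cells of a square grid of width $H$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a quasi-uniform triangulation of an inscribed polygon, extended by zero. As usual, every $z\in H^2(\Omega)\cap H^1_0(\Omega)$ has $H^1$-distance at most $Ch\norm z_{H^2}$ from $V_h$. We denote by $y_{u,h}(g)\in g+V_h$ the Galerkin approximation of $y_u(g)$, and by $M_{N,h}(u)$ the matrix with entries $\int u\nabla y_{u,h}(g_i)\cdot\nabla y_{u,h}(g_j)$, $i,j\le N$. The discrete problem reads
\begin{equation}\label{eq:ph}\tag{P$_H$}
\text{Minimize }\ J_H(u)=\tfrac12\,|M_{N,h}(u)-M_d|^2\quad\text{subject to }\ u\in\UU^H .
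\end{equation}
It has a global solution by compactness. It contains no regularization term and uses no information on $D$.

\begin{theorem}\label{thm:fem}
Assume \ref{H1} and \ref{H2}. Let $h\le H^2$ and $N=\lceil|\log H|\rceil$. There are $C,\theta>0$, independent of $H$, $h$ and $\varepsilon$, such that every global solution $\bar u_H$ of \eqref{eq:ph} satisfies
\[
\norm{\bar u_H-\bar u}_{L^1}\le C\,(H+\varepsilon)^\theta .
\]
\end{theorem}

We first estimate the effect of truncating the data.

\begin{lemma}\label{lem:finite}
There are $C,\theta>0$ such that, for all $N\ge1$ and $u\in\uad$,
\[
\norm{u-\bar u}_{L^1}\le C\big(|M_N(u)-M_N(\bar u)|+e^{-N}\big)^\theta .
\]
\end{lemma}

\begin{proof}
Denote the quantity in parentheses by $\kappa$. We may assume that it is small. Let $B$ be a closed disc disjoint from $\overline D$. Apply \eqref{eq:bw} with $q=z$ near $B$ and $q=0$ near $\overline D$. For $2k\le N$, the functions $\re p_k$ and $\im p_k$ are linear combinations of $1,g_1,\dots,g_N$. Hence \eqref{eq:mono} gives
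\[
\norm{u-\gamma_0I}_{L^1(B\cap\Omega)}\le C(e^{Ck}\kappa+e^{-ck}).
\]
Since $|\log\kappa|\le N$, we can take for $k$ the integer part of a small multiple of $|\log\kappa|$. With $r$ and $u'$ as in the proof of Theorem~\ref{thm:main}, a covering argument gives $\norm{u-u'}_{L^1}\le C\kappa^\theta$.

By \eqref{eq:meyers}, the number $|E_{u'}(g_i,g_j)-E_{\bar u}(g_i,g_j)|$ is at most $Cij\kappa^\theta$ for $i,j\le N$. By \eqref{eq:decay}, it is at most $CR^{(i+j)/2}$ for all $i,j$, with a fixed $R<1$. We sum over all $i,j$, using the geometric mean of the two bounds if $i,j\le N$. This yields $\delta(u')\le C\kappa^\theta$, and Theorem~\ref{thm:main} applies to $u'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fem}]
Let $u\in\UU^H$. Extend it to a grid function on $\R^2$ with the same bounds, and let $u^\ell$ be its mollification at scale $\ell=H^{3/2}$. Then $\norm{u-u^\ell}_{L^1}\le CH^{1/2}$ and $|\nabla u^\ell|\le C/\ell$. For $z\in H^2(\Omega)\cap H^1_0(\Omega)$, the planar estimate $\norm z_{H^2}\le C\norm{u^\ell:D^2z}_{L^2}$ holds with a constant depending only on $\alpha$ and $\beta$, see \cite{Tal}. It gives $\norm{y_{u^\ell}(g_i)-g_i}_{H^2}\le Ci/\ell$. By C\'ea's lemma and \eqref{eq:meyers},
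\[
\norm{\nabla y_u(g_i)-\nabla y_{u,h}(g_i)}_{L^2}\le Ci\,(H^{s/2}+h/\ell)\le Ci\,H^{s/2}.
\]
Each entry of $M_{N,h}(u)-M_N(u)$ is the energy product of two such errors. Hence
\begin{equation}\label{eq:cons}
|M_{N,h}(u)-M_N(u)|\le CN^3H^s\qquad\forall u\in\UU^H .
\end{equation}

Let $u_H\in\UU^H$ be obtained by evaluating $\bar u$ at one point of each cell. Then $\norm{u_H-\bar u}_{L^1}\le CH$. By \eqref{eq:meyers} and \eqref{eq:cons}, we have $|M_{N,h}(u_H)-M_d|\le CN^3H^s+\varepsilon$. By optimality, the same bound holds for $\bar u_H$. Using \eqref{eq:cons} once more, we arrive at
\[
|M_N(\bar u_H)-M_N(\bar u)|\le CN^3H^s+2\varepsilon .
\]
Since $N^3H^s\le CH^{s/2}$ and $e^{-N}\le H$, the assertion follows from Lemma~\ref{lem:finite}.
\end{proof}

\end{document}
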